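# What can replace strong monotonicity in multistage stochastic nonlinear complementarity problems: a classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of sample average approximation (SAA) for multistage stochastic nonlinear complementarity problems (SNCPs) usually assumes that every scenario mapping is strongly monotone. We determine what can replace this assumption, among all hypotheses on Lipschitz mappings that are preserved by renaming variables, placing two models side by side and shifting the origin. If such a hypothesis makes solutions unique whenever finitely many scenarios are averaged, then all its mappings are accretive in $\ell^p$ for one common $p\in[1,\infty]$. Every $p$ occurs. Hypotheses that distinguish finitely many stages or players obey the same law up to a change of units, provided these interact in a connected way. A dimension-free Euclidean perturbation bound forces strong monotonicity itself.

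Conversely, strong $\ell^p$-accretivity, with uniform constants and $L^p$ data, gives existence and uniqueness for any horizon and any coupling between stages. Conditional sampling with $N$ branches per node then converges at the rate $N^{-1/2}$, under a second-moment condition if $p<2$ and up to a logarithmic factor if $p=\infty$.

**Keywords** Multistage · Stochastic complementarity problems · Accretive mappings · P-matrices · Sample average approximation

**Mathematics Subject Classification (2010)** 90C15 · 90C33 · 47H06

## 1 Introduction

A multistage SNCP describes an equilibrium whose decisions are taken in sequence while a random process unfolds. It is usually solved on a sampled scenario tree. Since sampling may produce any finite selection of scenarios, the assumptions of the theory are imposed on each scenario separately.

The standard assumption is monotonicity. Rockafellar and Wets [16] formulated multistage stochastic variational inequalities, and Rockafellar and Sun [15] solved the monotone case by the progressive hedging method (PHM). Chen et al. [3, 4] analyzed approximations of strongly monotone two-stage problems. In [11], Jiang, Sun and Zhou showed that strong monotonicity survives the elimination of later stages when only adjacent stages interact. They deduced that conditional sampling is consistent, and left its rate and the case of general coupling open. Jiang and Sun [10] later weakened the conditions and obtained a polynomial rate. Solvability of pseudomonotone multistage problems was studied in [6].

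These works give sufficient conditions. For a deterministic linear problem, the exact condition for unique solvability with every right-hand side is the P-property [5], which is much weaker than strong monotonicity. It cannot be used scenario by scenario, because an average of P-matrices need not be a P-matrix. To our knowledge, the scenario-wise assumptions that do work have not been determined.

This paper makes three contributions.

- We consider every hypothesis on Lipschitz mappings that is closed under renaming, juxtaposition and shifts (Definition 1). If it is connected and guarantees uniqueness, then after a change of units it implies $p$-monotonicity, that is, accretivity in $\ell^p$, for one $p\in[1,\infty]$ (Theorem 1). This is the main result. It uses problems of unbounded dimension whose data are revealed after the decisions.
- If such a hypothesis yields a Euclidean Lipschitz bound for the solution that is independent of the dimension, then it implies strong monotonicity after a change of units (Theorem 2).
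- Conversely, each exponent supports a multistage theory. With a uniform modulus, a uniform Lipschitz constant and moment conditions, we prove well-posedness and an SAA rate for general coupling (Theorems 3 and 4). For adjacent coupling and $p<\infty$, the number of scenarios needed for the first-stage decision is bounded independently of the horizon (Corollary 2).

Accretivity and the associated contraction estimates are classical; see [7, 18]. Theorem 1 is similar in spirit to the axiomatic characterization of $\ell^p$ norms in [1]. Its proof uses Pólya's theorem on positive polynomials, through a local-to-global argument of the kind developed in [8].

Section 2 presents the models and the classification. Section 3 treats conditional sampling, Section 4 discusses the solution of the SAA problem, and Section 5 concludes.

## 2 Models and properties of multistage SNCPs

### 2.1 Models and hypotheses

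Let $\xi=(\xi_1,\dots,\xi_{T+1})$ be a process of random vectors with $\xi_1$ deterministic, and put $\xi_{[t]}=(\xi_1,\dots,\xi_t)$. Coordinate $i$ of the decision $x\in\mathbb R^m$ is chosen at stage $t(i)\le T$, as a function of $\xi_{[t(i)]}$. We study

$$
0\le x_i\ \perp\ \mathbb E\big[F_i(x,\xi)\mid \xi_{[t(i)]}\big]\ge 0\quad\text{a.s.},\qquad i=1,\dots,m. \tag{1}
$$

The general model in [11] is the case of constant $\xi_{T+1}$. If instead nothing is revealed before the last decision, an SAA of (1) has the form

$$
0\le x\ \perp\ \frac1S\sum_{s=1}^S F^s(x)+q\ge0. \tag{2}
$$

Problem (2) is also the first stage of a two-stage problem without feedback from the second stage.

An assumption may treat different stages or players differently. To allow this, fix $k\ge1$. A *typed mapping* is a Lipschitz mapping $F:\mathbb R^m\to\mathbb R^m$, for some $m$, together with a type $\tau(i)\in\{1,\dots,k\}$ for each coordinate.

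**Definition 1** A *hypothesis* is a nonempty set $\mathcal H$ of typed mappings that is closed under

- (H1) *renaming*: $F\mapsto P^\top F(P\,\cdot)$ for a permutation matrix $P$, with the types carried along;
- (H2) *juxtaposition*: $(F\oplus G)(x,y)=(F(x),G(y))$;
- (H3) *shifts*: $F\mapsto F(\cdot+a)+b$.

It *guarantees uniqueness* if (2) has at most one solution for all $S$, all $q$, and all $F^1,\dots,F^S\in\mathcal H$ with the same dimension and types.

Strong monotonicity, the P-property and diagonal dominance all define hypotheses. So does adjacent coupling, when the types are the stages. We do not assume that $\mathcal H$ is convex or closed under elimination of variables.

Let $\mathcal C$ be the set of Jacobians of members of $\mathcal H$ at their points of differentiability. It is closed under renaming and direct sums. Draw an arc $\tau'\to\tau$ if some $M\in\mathcal C$ has $M_{ij}\ne0$ with $i\ne j$, $\tau(i)=\tau$ and $\tau(j)=\tau'$. We call $\mathcal H$ and $\mathcal C$ *connected* if this graph on the types is strongly connected. For $k=1$ this always holds.

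For $\delta\in\mathbb R^k_{++}$, put $\Delta=\operatorname{diag}(\delta_{\tau(i)})$, $F^\delta=\Delta F(\Delta^{-1}\cdot)$ and $M^\delta=\Delta M\Delta^{-1}$. This change of units turns (1) into an equivalent problem.

For $p\in[1,\infty]$, define

$$
\mu_p(M)=\lim_{h\downarrow0}\frac{1-\|I-hM\|_p}{h}.
$$

Thus $-\mu_p(M)$ is the logarithmic norm of $-M$. The following facts are standard [18]:

$$
\mu_p(M)=\inf_{\|x\|_p=1}\sum_{i:\,x_i\neq0}|x_i|^{p-1}\operatorname{sgn}(x_i)(Mx)_i\quad(p<\infty),\qquad
\mu_\infty(M)=\min_i\Big(M_{ii}-\sum_{j\ne i}|M_{ij}|\Big), \tag{3}
$$

$$
\mu_p(A+B)\ge\mu_p(A)+\mu_p(B),\qquad |\mu_p(A)|\le\|A\|_p,\qquad \|e^{-hA}\|_p\le e^{-h\mu_p(A)}\quad(h\ge0). \tag{4}
$$

**Definition 2** A matrix $M$ is *$p$-monotone* if $\mu_p(M)\ge0$. A Lipschitz mapping is *$p$-monotone* if all its Jacobians are. It is *strongly $p$-monotone with modulus* $\mu>0$ if they all satisfy $\mu_p\ge\mu$.

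For $p=2$ these are the usual notions. By (3), the $p$-monotone mappings form a hypothesis $\mathcal H_p$.

*Example 1* Put $\theta=1/p$. Young's inequality and (3) give

$$
\mu_p(M)\ge\min_i\Big(M_{ii}-(1-\theta)\sum_{j\ne i}|M_{ij}|-\theta\sum_{j\ne i}|M_{ji}|\Big).
$$

Hence the matrices

$$
B_\theta=\begin{pmatrix}1-\theta&-1\\0&\theta\end{pmatrix},\qquad
B'_\theta=\begin{pmatrix}\theta&0\\-1&1-\theta\end{pmatrix}
$$

are $p$-monotone. They describe a two-player quadratic game in which one player follows the other. If $\theta'\ne\theta$, then $\det(B_\theta+B'_{\theta'})=-(\theta-\theta')^2$, so the sum has a negative eigenvalue. By (4), $B_\theta$ is not $1/\theta'$-monotone. Thus none of the classes $\mathcal H_p$ contains another.

### 2.2 Necessity of $p$-monotonicity

Recall that $A$ is a $P_0$-matrix if its principal minors are nonnegative. In that case, for $\varepsilon>0$ there is no $x\neq0$ with $x_i((A+\varepsilon I)x)_i\le0$ for all $i$ [5, Sections 3.3–3.4]. By an *average* we mean the arithmetic mean of finitely many matrices with the same dimension and types. We write $z^+=\max\{z,0\}$ and $z^-=z^+-z$.

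**Lemma 1** *If $\mathcal H$ guarantees uniqueness, every average $\bar M$ of members of $\mathcal C$ is a $P_0$-matrix.*

*Proof* Fix an index set $I$ with indicator vector $\mathbf 1_I$. By (H3), there is an average $G$ of members of $\mathcal H$ whose derivative at $\mathbf 1_I$ is $\bar M$. Let $\Theta(z)=G(z^+)-z^-$. If $\Theta(z)=-q$, then $x=z^+$ solves (2) and $z=x-G(x)-q$. So $\Theta$ is injective.

The mappings $y\mapsto\Theta(z+y)-\Theta(z)$ therefore vanish only at $0$. By homotopy invariance, their degree at $0$ does not depend on $z$. It equals $1$ for $z<0$, where $\Theta(z)=G(0)+z$. At $z=\mathbf 1_I-\mathbf 1_{I^c}$, the mapping $\Theta$ is differentiable with determinant $\det\bar M_{II}$. A negative value would give degree $-1$. □

A *pair* is $w=(M,x)$, where $M\in\mathcal C$ and $x$ is a vector of the same dimension. Its *profile* $\varphi_w:\mathbb R\to\mathbb R^k$ is

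$$
\varphi_{w,\tau}(p)=\sum_{i:\ \tau(i)=\tau,\ x_i\ne0}\frac{(Mx)_i}{x_i}\,|x_i|^p .
$$

Profiles add under direct sums of pairs. Vector inequalities are meant componentwise. Lemmas 2 and 4 below apply to any set $\mathcal C$ of typed matrices closed under renaming and direct sums.

**Lemma 2** *Let $\mathcal C$ be connected and $p\in\mathbb R$. If $p<1$, assume that there is at least one arc. If no pair has $\varphi_w(p)<0$, then $p\ge1$ and there is $\delta$ such that $M^\delta$ is $p$-monotone for all $M\in\mathcal C$.*

*Proof* Suppose a nonnegative combination of the vectors $\varphi_w(p)$ were negative. Then so would be one with integer coefficients, and that combination is the profile of a direct sum. Hence no such combination exists. By separation, there is $d\ge0$, $d\ne0$, with $d^\top\varphi_w(p)\ge0$ for every pair.

Take an arc $\tau'\to\tau$, given by $M_{ij}\neq0$, and for small $\eta>0$ let

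$$
x=e_j-\eta\operatorname{sgn}(M_{ij})\,e_i. \tag{5}
$$

Then $(Mx)_i/x_i=M_{ii}-|M_{ij}|/\eta$, and we obtain

$$
d_\tau\,\eta^{p-1}\big(|M_{ij}|-\eta M_{ii}\big)\le d_{\tau'}\big(M_{jj}+\eta|M_{ji}|\big).
$$

Thus $d_\tau>0$ implies $d_{\tau'}>0$, so $d>0$ by connectedness. Letting $\eta\downarrow0$ excludes $p<1$. Finally, put $\delta_\tau=d_\tau^{1/p}$. In the variable $\Delta x$, the inequality $d^\top\varphi_w(p)\ge0$ and (3) give $\mu_p(M^\delta)\ge0$. □

The next lemma treats $p=\pm\infty$.

**Lemma 3** *Let $\mathcal C$ be connected, with at least one arc and with nonnegative diagonal entries.*

(i) *There is a pair in which each type has a unique nonzero coordinate of smallest absolute value, and $x_i(Mx)_i<0$ at these coordinates.*

(ii) *Either some $\delta$ makes every $M^\delta$ $\infty$-monotone, or (i) also holds with "largest" in place of "smallest".*

*Proof* (i) For each type choose an arc entering it. Take the direct sum of the corresponding pairs (5), with a common small $\eta<1$.

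(ii) By taking direct sums, we can find $M\in\mathcal C$ exhibiting every arc. For such an $M$ and $\varepsilon>0$, define on the unit simplex of $\mathbb R^k$

$$
\psi_\tau(u)=\max_{i:\,\tau(i)=\tau}\ \frac{\sum_{j\ne i}|M_{ij}|\,u_{\tau(j)}}{M_{ii}+\varepsilon}.
$$

Every type has an outgoing arc, so $\psi(u)\ne0$. Brouwer's theorem, applied to $\psi/\|\psi\|_1$, gives $u$ with $\psi(u)=\beta u$ and $\beta>0$. By connectedness, $u>0$.

Suppose that $\beta<1$ for every such $M$ and $\varepsilon$. For $M\in\mathcal C$ and $\varepsilon>0$, consider the closed subset of the simplex defined by

$$
\sum_{j\ne i}|M_{ij}|\,u_{\tau(j)}\le (M_{ii}+\varepsilon)\,u_{\tau(i)}\quad\text{for all } i.
$$

Since $\mathcal C$ is closed under direct sums, these sets have the finite intersection property. A common point $u$ satisfies all the inequalities with $\varepsilon=0$, and it is positive by connectedness. Then $\delta_\tau=1/u_\tau$ gives the first alternative.

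Otherwise $\beta\ge1$ for some $M$ and $\varepsilon$. Each type $\tau$ then has a row $i$ with $M_{ii}u_\tau<\sum_{j\ne i}|M_{ij}|u_{\tau(j)}$. For this row put

$$
x_i=u_\tau,\qquad x_j=-(1-\eta)\operatorname{sgn}(M_{ij})\,u_{\tau(j)}\quad (j\ne i).
$$

For small $\eta>0$ we have $(Mx)_i<0$. The direct sum of these $k$ pairs gives the second alternative. □

Fix $\rho>1$, and call a pair a *lattice pair* if each nonzero coordinate satisfies $|x_i|=\rho^{l(i)}$ with $l(i)\in\mathbb Z$. Associate with it the Laurent polynomials

$$
f_\tau(z)=\sum_{i}\frac{(Mx)_i}{x_i}\,z^{l(i)},\qquad g_\tau(z)=\sum_i z^{l(i)}, \tag{6}
$$

where both sums run over the nonzero coordinates of type $\tau$. Then $\varphi_w(p)=f(\rho^p)$. Averaging over scenarios realizes multiplication of these polynomials, in the following sense. We write $[z^l]$ for the coefficient of $z^l$.

**Lemma 4** *Let finitely many lattice pairs have polynomials $f^j,g^j$, and let $a_j$ be nonzero Laurent polynomials with nonnegative integer coefficients. Put $f=\sum_ja_jf^j$ and $g=\sum_ja_jg^j$. Then there are an average $\bar M$ of members of $\mathcal C$ and a vector $x$, with entries in $\{0\}\cup\pm\rho^{\mathbb Z}$, such that exactly $2[z^l]g_\tau$ coordinates of type $\tau$ have absolute value $\rho^l$, and each of them satisfies*

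$$
\frac{(\bar Mx)_i}{x_i}=\frac{[z^l]f_\tau}{[z^l]g_\tau}.
$$

*Proof* Write the pairs as $(M^j,x^j)$. Let $(M,x)$ be the direct sum, over all $j$ and $s$, of $[z^s]a_j$ copies of each of $(M^j,\rho^sx^j)$ and $(M^j,-\rho^sx^j)$. Exactly $[z^l]g_\tau$ coordinates of type $\tau$ have the value $\rho^l$, and their ratios $(Mx)_i/x_i$ sum to $[z^l]f_\tau$. The same holds for the value $-\rho^l$.

Let $\bar M$ be the average of $P^\top MP$ over all permutations $P$ that preserve the types and fix $x$. Then $(\bar Mx)_i$ is the mean of $(Mx)_{i'}$ over the coordinates $i'$ with the same type and value as $i$. □

We can now prove the main result.

**Theorem 1** *Let $\mathcal H$ be a connected hypothesis that guarantees uniqueness. Then there are $p\in[1,\infty]$ and $\delta\in\mathbb R^k_{++}$ such that $F^\delta$ is $p$-monotone for every $F\in\mathcal H$.*

*Proof* We use uniqueness only through the conclusion of Lemma 1. In particular, all diagonal entries are nonnegative. If there is no arc, all matrices are diagonal and any $p$ works. Assume that there is an arc and, for a contradiction, that no choice of $(p,\delta)$ works.

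*Step 1: finitely many lattice pairs.* Let $w_-$ and $w_+$ be the pairs from Lemma 3(i) and (ii). Divide $\varphi_{w_\pm,\tau}(p)$ by $|x_i|^p$, where $i$ is the distinguished coordinate of type $\tau$. The quotient has a negative limit as $p\to\pm\infty$. Hence there is $p_0>0$ with

$$
\varphi_{w_+}(p)<0\quad(p\ge p_0),\qquad \varphi_{w_-}(p)<0\quad(p\le-p_0).
$$

By Lemma 2 and compactness, there are pairs $w_1,\dots,w_J$ such that, for each $p\in[-p_0-1,p_0+1]$, some $\varphi_{w_j}(p)$ is negative.

These properties survive a small change of the nonzero coordinates and the replacement of each matrix $M$ by $M+\varepsilon I$, for small $\varepsilon>0$. For $w_\pm$ this holds because the quotients above are jointly continuous in the data and in $\pm p\in[p_0,\infty]$. Taking $\rho$ close to $1$, we may therefore assume that all these pairs are lattice pairs of $\mathcal C+\varepsilon I$. Denote their polynomials by $f^\pm,f^1,\dots,f^J$.

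*Step 2: one combination that is negative everywhere.* Let $Z=[\rho^{-p_0-1},\rho^{p_0+1}]$. A partition of unity gives continuous $\alpha_j\ge0$ with $\sum_j\alpha_jf^j<0$ on $Z$. Approximate $\sqrt{\alpha_j}$ uniformly by a polynomial with rational coefficients, square it, and add a small positive rational. This yields rational polynomials $a_j>0$ such that $f^0=\sum_ja_jf^j<0$ on $Z$.

Choose a rational $c\in(\rho^{p_0},\rho^{p_0+1})$, and set

$$
a_+=(z/c)^K,\qquad a_-=(cz)^{-K},\qquad f=f^0+a_+f^++a_-f^- .
$$

We claim that $f<0$ on $(0,\infty)$ for a large integer $K$. By symmetry it suffices to consider $z\ge1$.

- On $[1,\rho^{p_0}]$, both added terms tend to zero uniformly.
- On $[\rho^{p_0},\rho^{p_0+1}]$, the term $a_+f^+$ is negative and $a_-f^-$ tends to zero uniformly.
- For $z\ge\rho^{p_0+1}$, there are positive constants $c_1,c_2,D$, independent of $K$, with $f^+_\tau\le-c_1z^{-D}$ and $|f^0_\tau|+|a_-f^-_\tau|\le c_2z^D$. Since $z/c\ge\rho^{p_0+1}/c>1$, we have $c_1(z/c)^K>c_2z^{2D}$ on this whole range once $K$ is large.

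*Step 3: from values to coefficients.* By Pólya's theorem [9, Theorem 56], a Laurent polynomial that is positive on $(0,\infty)$ has nonnegative coefficients after multiplication by any sufficiently high power of $1+z$. Apply this simultaneously to all the $a_j$, $a_\pm$ and $-f_\tau$, and clear the denominators of the multipliers. The multipliers now have nonnegative integer coefficients, and every coefficient of $f$ is nonpositive.

Lemma 4, applied to $\mathcal C+\varepsilon I$, gives an average $\bar M$ of members of $\mathcal C$ and a vector $x\neq0$ with

$$
x_i\big((\bar M+\varepsilon I)x\big)_i\le0\quad\text{for all }i.
$$

This is impossible, because $\bar M$ is a $P_0$-matrix. □

*Remark 1* Without connectedness, the Jacobians are block triangular with respect to the strong components of the graph. The proof applies to the diagonal blocks of each component, and gives each component its own exponent.

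The exponent can be prescribed by asking for stability in the corresponding norm.

**Theorem 2** *Let $\mathcal H$ be a connected hypothesis and $1\le p<\infty$. Suppose there is $C>0$, independent of $m$, $S$ and $F^1,\dots,F^S\in\mathcal H$, such that solutions $x,x'$ of (2) for constant terms $q,q'$ always satisfy*

$$
\|x-x'\|_p\le C\|q-q'\|_p .
$$

*Then for every $\mu\in(0,1/C)$ there is $\delta$ such that every $F^\delta$, $F\in\mathcal H$, is strongly $p$-monotone with modulus $\mu$.*

*Proof* Suppose not. Apply Lemma 2 to $\mathcal C-\mu I$ and perturb the resulting pair. We obtain a lattice pair of $\mathcal C$ such that $z_0=\rho^p$ is rational and $f(z_0)<\mu g(z_0)$.

Apply Lemma 4 with the multiplier $a(z)=b\sum_{s=0}^K(z/z_0)^s$, where $b$ clears the denominators. Put $c_i=(\bar Mx)_i/x_i$ if $x_i\ne0$, and $c_i=0$ otherwise. For all levels $l$ except a bounded number near the two ends,

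$$
[z^l](af)=bz_0^{-l}f(z_0),\qquad [z^l](ag)=bz_0^{-l}g(z_0).
$$

At these levels $c_i<\mu$, and each level contributes the same amount to $\|x\|_p^p$. Each remaining level contributes at most this amount, and its ratios $c_i$ are bounded independently of $K$. For large $K$, the vector $y=(c_i^+x_i)_i$ therefore satisfies $C\|y\|_p<\|x\|_p$.

Choose $s,s'\ge0$ as follows. If $x_i\neq0$, put $s_i=c_i^-x_i^-$ and $s_i'=c_i^-x_i^+$. If $x_i=0$, choose them with $s_i-s'_i=(\bar Mx)_i$. Then $x^+\perp s$, $x^-\perp s'$ and $s-s'-\bar Mx=-y$.

By (H3), some average $G$ of members of $\mathcal H$ has derivative $\bar M$ at $0$. For $\eta>0$, the points $\eta x^+$ and $\eta x^-$ solve (2) with

$$
q=\eta s-G(\eta x^+),\qquad q'=\eta s'-G(\eta x^-).
$$

Their difference is $\eta x$, while $q-q'=-\eta y+o(\eta)$. This contradicts the assumed bound. □

For $p=2$, Theorem 2 shows that strong monotonicity, up to units, is necessary for dimension-free Euclidean sensitivity estimates such as those used in [11].

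### 2.3 Strong $p$-monotonicity of multistage SNCPs

We turn to the converse, with the units already chosen.

**Assumption 1** *The mapping $F$ is Borel measurable. There are $p\in[1,\infty]$ and constants $0<\mu\le L$ such that, for a.e. $\xi$, $F(\cdot,\xi)$ is $L$-Lipschitz in $\|\cdot\|_p$ and strongly $p$-monotone with modulus $\mu$. Moreover, $F(0,\cdot)\in L^p$.*

Unlike [11], we take the two constants to be deterministic. Random vectors carry the norm $\|x\|_{L^p}=(\mathbb E\|x\|_p^p)^{1/p}$, with the essential supremum if $p=\infty$.

**Theorem 3** *Let Assumption 1 hold.*

(i) *Problem (1) has a unique solution in $L^p$.*

(ii) *The solutions $x,x'$ for $F+q$ and $F+q'$, where $q,q'\in L^p$, satisfy $\|x-x'\|_{L^p}\le\|q-q'\|_{L^p}/\mu$.*

(iii) *For each first-stage decision $u$, the later stages have a unique solution $\hat x(u)$ in $L^p$. The first-stage block $\hat F(u)$ of $\mathbb E[F(u,\hat x(u),\xi)]$ is strongly $p$-monotone with modulus $\mu$.*

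*Proof* Let $0<h<\mu/(2L^2)$. By (4), every Jacobian $M$ of $F(\cdot,\xi)$ satisfies

$$
\|I-hM\|_p\le e^{-h\mu}+\big(e^{hL}-1-hL\big)\le\lambda_h:=1-h\mu+2h^2L^2<1 .
$$

Hence $x\mapsto x-hF(x,\xi)$ is $\lambda_h$-Lipschitz. On nonanticipative policies in $L^p$, define

$$
\Psi_h(x)_i=\Big(\mathbb E\big[x_i-hF_i(x,\xi)\mid\xi_{[t(i)]}\big]\Big)^+. \tag{7}
$$

Coordinatewise conditional expectations and positive parts are nonexpansive in $L^p$. So $\Psi_h$ is a contraction. Its fixed points are exactly the solutions of (1), which proves (i).

For (ii), the fixed point equations give $(1-\lambda_h)\|x-x'\|_{L^p}\le h\|q-q'\|_{L^p}$. Now let $h\downarrow0$.

For (iii), the same contraction with $u$ frozen defines $\hat x(u)$. Given $u,u'$, put

$$
a=\|u-u'\|_p,\qquad b=\|\hat x(u)-\hat x(u')\|_{L^p},\qquad a_h=\|u-u'-h(\hat F(u)-\hat F(u'))\|_p .
$$

The contraction estimate, with the positive part omitted in the first stage, reads $\|(a_h,b)\|_p\le\lambda_h\|(a,b)\|_p$. Since $\lambda_h<1$, this implies $a_h\le\lambda_ha$, also when $p=\infty$. Thus $\hat F$ is Lipschitz and its Jacobians satisfy $\|I-hM\|_p\le\lambda_h$. Letting $h\downarrow0$ gives $\mu_p(M)\ge\mu$. □

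Theorems 1 and 3 together give the classification.

**Corollary 1** *For a connected hypothesis $\mathcal H$, the following are equivalent.*

(i) *For every $\mu>0$, the hypothesis $\mathcal H+\mu\,\mathrm{id}$ guarantees uniqueness.*

(ii) *There are $p\in[1,\infty]$ and $\delta$ such that every $F^\delta$, $F\in\mathcal H$, is $p$-monotone.*

(iii) *For every $\mu>0$ and every horizon, each problem (1) with finitely many scenarios, whose scenario mappings lie in $\mathcal H+\mu\,\mathrm{id}$ and have common types, has exactly one solution.*

*For $k=1$, the maximal hypotheses with these properties are precisely the classes $\mathcal H_p$, $1\le p\le\infty$.*

*Proof* Under (i), Lemma 1 and the limit $\mu\downarrow0$ show that all averages of members of $\mathcal C$ are $P_0$-matrices. The proof of Theorem 1 then gives (ii). Theorem 3 shows that (ii) implies (iii), and (i) is a special case of (iii). The last assertion follows from Example 1. □

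## 3 Conditional sampling for multistage SNCPs

Build a scenario tree recursively. Each node of stage $t\le T$ receives $N_t$ children, drawn independently from the conditional law of $\xi_{t+1}$ given the history of that node. The SAA problem is (1) on this tree, with equally likely leaves. By Theorem 3 it has a unique solution $\tilde x$ with probability one.

Let $\|\cdot\|_{\rm tr}$ be the $L^p$ norm on the tree. It dominates the $\ell^p$ norm of the first-stage block. Let $x^*$ solve (1), and evaluate it at the sampled histories. Put $r=\max\{p,2\}$, $Y_i=F_i(x^*,\xi)$, and

$$
D_{is}=\mathbb E[Y_i\mid\xi_{[s+1]}]-\mathbb E[Y_i\mid\xi_{[s]}],\qquad
v_i^2=\sum_{s=t(i)}^{T}\frac{\|D_{is}\|_{L^r}^2}{N_{t(i)}\cdots N_s}.
$$

**Theorem 4** *Let Assumption 1 hold. If $p<2$, assume also that $Y\in L^2$. For $p<\infty$,*

$$
\big(\mathbb E\|\tilde x-x^*\|_{\rm tr}^p\big)^{1/p}\le\frac{\sqrt{r-1}}{\mu}\,\|v\|_p .
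$$

*For $p=\infty$, with $\tilde m$ the number of unknowns in the SAA problem,*

$$
\mathbb E\|\tilde x-x^*\|_{\rm tr}\le\frac{\sqrt{2\ln(2\tilde m)}}{\mu}\,\|v\|_\infty .
$$

*If all $N_t\ge N\ge2$, then $v_i\le\sqrt{8/N}\,\|Y_i\|_{L^r}$.*

*Proof* Each sampled path has the law of $\xi$. Hence, with probability one, $x^*$ satisfies (1) at every node. For a node $\nu$ of stage $t(i)$, let $e_i(\nu)$ be the mean of $Y_i$ over the leaves below $\nu$, minus its true conditional expectation at $\nu$. Then $x^*$ solves the SAA problem for $F-e$. Theorem 3(ii) gives

$$
\|\tilde x-x^*\|_{\rm tr}\le\|e\|_{\rm tr}/\mu .
$$

By telescoping,

$$
e_i(\nu)=\sum_{s=t(i)}^T\frac1{N_{t(i)}\cdots N_s}\sum_{\nu'}D_{is}(\nu'),
$$

where $\nu'$ ranges over the descendants of $\nu$ at stage $s+1$. Listed in the order in which the nodes are generated, the summands are martingale differences.

For $2\le r<\infty$, martingale differences satisfy $\|\sum_jd_j\|_{L^r}^2\le(r-1)\sum_j\|d_j\|_{L^r}^2$ [14]. Thus $\|e_i(\nu)\|_{L^p}\le\sqrt{r-1}\,v_i$. Averaging $p$th powers over the nodes and summing over $i$ proves the first bound.

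For $p=\infty$, the Azuma–Hoeffding estimate gives $\mathbb E\exp(\lambda e_i(\nu))\le\exp(\lambda^2v_i^2/2)$. The second bound follows from the usual estimate for a maximum of $2\tilde m$ sub-Gaussian variables. The last assertion follows from $\|D_{is}\|_{L^r}\le2\|Y_i\|_{L^r}$ and $\sum_{j\ge1}N^{-j}\le2/N$. □

For adjacent coupling, a change of units discounts the later stages. This is an instance of exponential decay of sensitivity; compare [17].

**Corollary 2** *In the setting of Theorem 4, let $p<\infty$ and $\kappa=L/\mu$. Suppose that the stage-$t$ block of $F$ depends only on $\xi_{[t+1]}$ and on the decisions of stages $t-1,t,t+1$. Suppose also that $\sum_{t(i)=t}\|D_{it}\|_{L^r}^p\le\sigma^p$ for all $t$. For an integer $N\ge2$, take*

$$
N_t=\lceil N\gamma^{t-1}\rceil,\qquad\gamma=e^{-1/(5\kappa)} .
$$

*Then, for every horizon, the tree has at most $N^{1+5\kappa\ln N}$ scenarios, and the $L^p$ error of the first-stage decision is at most*

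$$
\frac{2\sqrt{r-1}\,(11\kappa)^{1/p}\,\sigma}{\mu\sqrt N}.
$$

*Proof* Rescale stage $t$ by $\gamma^{t-1}$. The block subdiagonal and superdiagonal of each Jacobian have norm at most $L$, and they are multiplied by $\gamma$ and $\gamma^{-1}$. By (4), the new modulus is at least $\mu-L(\gamma^{-1}-\gamma)\ge\mu/2$.

Here $D_{is}=0$ for $s>t(i)$. So, for the rescaled problem,

$$
\|v\|_p^p\le\sigma^p\sum_t\gamma^{p(t-1)}N_t^{-p/2}\le\frac{\sigma^pN^{-p/2}}{1-\gamma^{p/2}}\le11\kappa\,\sigma^pN^{-p/2}.
$$

Theorem 4 gives the error bound, since the first stage is not rescaled. Finally, $N_t\le N$ for all $t$, and $N_t=1$ once $t-1\ge5\kappa\ln N$. □

## 4 Solving the SAA problem

The convergence theorem for PHM in [15] requires monotonicity. For general $p$, the proof of Theorem 3 supplies a method that also treats the scenarios separately and then averages.

**Algorithm 1** Set $h=\mu/(4L^2)$ and $x^0=0$. Iterate $x^{j+1}=\Psi_h(x^j)$, with (7) evaluated on the sampled tree.

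Under Assumption 1, each iteration multiplies $\|x^j-\tilde x\|_{\rm tr}$ by at most $1-\mu^2/(8L^2)$, whatever the horizon and the sample sizes.

In the linear case, monotonicity can be recovered once the tree is known. The argument below combines the alternative in [2] with the change-of-density idea of [12].

**Theorem 5** *Let Assumption 1 hold with affine scenario mappings. Write the SAA problem as $0\le x\perp Ax+b\ge0$, where each row is the corresponding conditional mean on the tree. Then there is a positive diagonal matrix $W$ such that $WA+A^\top W$ is positive definite.*

*Proof* Suppose not. Separate the convex set of matrices $WA+A^\top W$ from the open positive definite cone. We obtain a nonzero positive semidefinite matrix $\Sigma$ with $(A\Sigma)_{ii}\le0$ for all $i$. By the proof of Theorem 3, $I-hA$ is a strict contraction in $\|\cdot\|_{\rm tr}$ for small $h>0$.

If $p<\infty$, let $x$ be a centered Gaussian vector with covariance $\Sigma$, and let $y=(I-hA)x$. Then $\mathbb E[x_iy_i]\ge\mathbb E[x_i^2]$, so $\mathbb E[y_i^2]\ge\mathbb E[x_i^2]$. Both variables are centered Gaussian, and hence $\mathbb E|y_i|^p\ge\mathbb E|x_i|^p$ for all $i$. This contradicts the contraction.

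If $p=\infty$, the contraction gives $A_{ii}>\sum_{j\ne i}|A_{ij}|$. At an index maximizing $\Sigma_{ii}$ this implies $(A\Sigma)_{ii}>0$, again a contradiction. □

Multiplying the rows by $W$ does not change the solution. A semidefinite feasibility problem therefore reduces the linear SAA problem to a monotone one, to which methods such as [13] apply.

*Remark 2* This reduction fails for nonlinear problems for every $p\neq2$. Put $\theta=1/p$, and take $\mu>0$ so small that $4(1-\theta+\mu)(\theta+\mu)<1$. Let $\chi:\mathbb R^2\to[0,1]$ be smooth, equal to $0$ near the origin and to $1$ far away, with $\|x\|\,\|\nabla\chi(x)\|$ uniformly small. By (4),

$$
F(x)=\big(\mu I+(1-\chi(x))B_\theta+\chi(x)B'_\theta\big)x
$$

is strongly $p$-monotone with modulus $\mu/2$. Its Jacobians include $B_\theta+\mu I$ and $B'_\theta+\mu I$. If $\operatorname{diag}(w_1,w_2)F$ were monotone with $w_1,w_2>0$, then $4(1-\theta+\mu)(\theta+\mu)$ would be at least both $w_1/w_2$ and $w_2/w_1$. This is impossible.

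## 5 Concluding remarks

Among connected scenario-wise hypotheses closed under renaming, juxtaposition and shifts, uniqueness forces $p$-monotonicity for some $p$, up to a change of units. Once a uniform modulus is added, each of these classes supports existence, inheritance by the first-stage mapping and an SAA rate, under the stated Lipschitz and moment conditions. Strong monotonicity is the case singled out by dimension-free Euclidean stability.

The classification does not cover assumptions tied to one dimension, to the probability law, or to the times at which the data are revealed. In particular, it would be interesting to classify the hypotheses that work for adjacent coupling with a fixed stage dimension and an arbitrary horizon. We also do not know whether PHM converges on all strongly $p$-monotone problems when $p\ne2$.

## References

1. Aubrun, G., Nechita, I.: The multiplicative property characterizes $\ell_p$ and $L_p$ norms. *Confluentes Math.* **3**, 637–647 (2011)
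2. Barker, G.P., Berman, A., Plemmons, R.J.: Positive diagonal solutions to the Lyapunov equations. *Linear Multilinear Algebra* **5**, 249–256 (1978)
3. Chen, X., Shapiro, A., Sun, H.: Convergence analysis of sample average approximation of two-stage stochastic generalized equations. *SIAM J. Optim.* **29**, 135–161 (2019)
4. Chen, X., Sun, H., Xu, H.: Discrete approximation of two-stage stochastic and distributionally robust linear complementarity problems. *Math. Program.* **177**, 255–289 (2019)
5. Cottle, R.W., Pang, J.S., Stone, R.E.: *The Linear Complementarity Problem*. SIAM, Philadelphia (2009)
6. Cui, X., Sun, J., Zhang, L.: Solvability of multistage pseudomonotone stochastic variational inequalities. arXiv:2201.01454 (2022)
7. Davydov, A., Jafarpour, S., Proskurnikov, A.V., Bullo, F.: Non-Euclidean monotone operator theory and applications. *J. Mach. Learn. Res.* **25** (2024)
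8. Einsiedler, M., Mouat, R., Tuncel, S.: When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive element? *Monatsh. Math.* **140**, 267–283 (2003)
9. Hardy, G.H., Littlewood, J.E., Pólya, G.: *Inequalities*, 2nd edn. Cambridge University Press, Cambridge (1952)
10. Jiang, J., Sun, H.: Monotonicity and complexity of multistage stochastic variational inequalities. *J. Optim. Theory Appl.* **196**, 433–460 (2023)
11. Jiang, J., Sun, H., Zhou, B.: Convergence analysis of sample average approximation for a class of stochastic nonlinear complementarity problems: from two-stage to multistage. *Numer. Algorithms* **89**, 167–194 (2022)
12. Johnson, W.B., Jones, L.: Every $L_p$ operator is an $L_2$ operator. *Proc. Amer. Math. Soc.* **72**, 309–312 (1978)
13. Kojima, M., Mizuno, S., Yoshise, A.: A polynomial-time algorithm for a class of linear complementarity problems. *Math. Program.* **44**, 1–26 (1989)
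14. Rio, E.: Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* **22**, 146–163 (2009)
15. Rockafellar, R.T., Sun, J.: Solving monotone stochastic variational inequalities and complementarity problems by progressive hedging. *Math. Program.* **174**, 453–471 (2019)
16. Rockafellar, R.T., Wets, R.J.B.: Stochastic variational inequalities: single-stage to multistage. *Math. Program.* **165**, 331–360 (2017)
17. Shin, S., Anitescu, M., Zavala, V.M.: Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM J. Optim.* **32**, 1156–1183 (2022)
18. Söderlind, G.: The logarithmic norm. History and modern theory. *BIT* **46**, 631–652 (2006)
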